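\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\LM}{\mathbf{L}^{\rm M}}
\newcommand{\DM}{\mathbf{D}^{\rm M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\nul}{null}

\begin{document}

\title{A Short Proof of Randomized Matrix Weighted Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the average consensus theorem of Le-Phan, Trinh, and Nguyen for leaderless gossip networks. The matrix weights are symmetric and positive semi-definite, and the common step size is less than the reciprocal of their largest norm. The theorem says that the agents reach the average in expectation from every initial state if and only if the null space of the expected Laplacian is the consensus space. In that case, it also bounds the $\epsilon$-consensus time. The proof rests on two observations: an update that moves the state vector shortens it, and a vector that moves in expectation moves with positive probability. It requires no spectral analysis of the expected Laplacian and no computation of the second-moment matrix.
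\end{abstract}

\begin{IEEEkeywords}
Matrix weighted consensus, gossip algorithms, multi-agent systems, paracontractions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{atrix} weighted networks model agents whose states are vectors with coupled coordinates. A singular weight transmits only some directions of a disagreement, so a connected network may fail to agree. Consensus on such networks was studied in continuous time in \cite{THM}, and in discrete time in \cite{TTA}.

Gossip algorithms replace simultaneous updates by exchanges within randomly chosen pairs. The scalar case was analyzed by Boyd \emph{et al.} \cite{Boyd}. Le-Phan, Trinh, and Nguyen \cite{LTN} introduced the matrix weighted version. Their main leaderless result, \cite[Theorem~3]{LTN}, characterizes average consensus in expectation for a sufficiently small common step size and bounds the $\epsilon$-consensus time. Later, Rao and Vyavahare \cite{RV} considered single-agent updates with definite weights, and Miao, Gong, and Su \cite{MGS} obtained an analogous criterion and time bound for hybrid systems.

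The proof in \cite{LTN} analyzes the random update matrix $W$ twice. For the first moment, it uses a spectral lemma from \cite{TTA} and the Jordan form of $\E[W]$. For the second, it computes the blocks of $\E[W^\top W]$ and recognizes a second Laplacian with modified weights. It then compares the null spaces of the two Laplacians through a lemma from \cite{THM}. Another known route treats gossip as a randomized Kaczmarz or stochastic gradient method \cite{LR,RT,NSW}. That route combines a quantitative descent inequality with the positivity and spectral gap of the expected Laplacian.

The contribution of this paper is a proof of \cite[Theorem~3]{LTN}, with the same step-size range and the same rate, that needs none of these steps (Theorem~\ref{thm:main}). The expected Laplacian $\LM$ enters only through the identity $\E[W]=\I-\alpha\LM$, and the first moment is read off from the second. For completeness, we also give a direct proof of \cite[Theorems~1 and~2]{LTN}, which concern the first moment under a different step-size condition (Theorem~\ref{thm:mean}). The leader-following results and the applications in \cite{LTN} are not treated.

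The ingredients have a history. A matrix that shortens every vector it does not fix is called \emph{paracontracting} \cite{NN,EKN}. This notion was applied to average consensus in \cite{XBL}, and random iterations of paracontractions were studied in \cite{MP}. The closest argument is \cite[Appendix~D]{LTN}, which uses common fixed vectors in the leader-following case, after the first moment has been analyzed. Here that idea is applied directly to the leaderless problem, where it replaces both moment analyses. The passage from a second-moment bound to a time bound is due to \cite{Boyd}.

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:main} contains the theorems and their proofs, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and problem formulation}\label{sec:prel}
\subsection{Matrix weights and the expected Laplacian}
There are $n\ge2$ agents, with states $x_i\in\mathbb{R}^d$ stacked into $\x\in\mathbb{R}^{nd}$. Norms are Euclidean for vectors and spectral for matrices. The \emph{consensus space} is $\C=\mathrm{range}(\mathbf{1}_n\otimes\I_d)$, and $\C^\perp$ consists of the vectors with $\sum_i x_i=0$.

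Each ordered pair $i\neq j$ has a symmetric positive semi-definite weight $\A_{ij}\in\mathbb{R}^{d\times d}$, which is zero if there is no link and may differ from $\A_{ji}$. Let $[\mathrm{P}_{ij}]$ be a row-stochastic matrix with zero diagonal. Following \cite{LTN}, the expected weights and degrees are
\[
\M_{ij}=\tfrac1n(\mathrm{P}_{ij}\A_{ij}+\mathrm{P}_{ji}\A_{ji}),\qquad \DM_i=\sum_{j\ne i}\M_{ij}.
\]
The \emph{expected Laplacian} $\LM$ has diagonal blocks $\DM_i$ and off-diagonal blocks $-\M_{ij}$. Equivalently, with $e_1,\dots,e_n$ the standard basis of $\mathbb{R}^n$,
\begin{equation}\label{eq:L}
\LM=\sum_{i\ne j}\frac{\mathrm{P}_{ij}}{n}\,\mathbf{L}_{ij},\qquad
\mathbf{L}_{ij}=(e_i-e_j)(e_i-e_j)^\top\otimes\A_{ij}.
\end{equation}
Both $\mathbf{L}_{ij}$ and its transpose vanish on $\C$. In particular, $\C\subseteq\nul(\LM)$.

\subsection{The gossip protocol}
The initial state $\x(0)$ is deterministic. At each time $k=0,1,\dots$, independently of the past, the ordered pair $(i,j)$ is drawn with probability $\mathrm{P}_{ij}/n$. Given step sizes $\alpha_1,\dots,\alpha_n>0$, the pair performs
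\begin{equation}\label{eq:alg}
\begin{aligned}
x_i(k+1)&=x_i(k)-\alpha_i\A_{ij}\big(x_i(k)-x_j(k)\big),\\
x_j(k+1)&=x_j(k)-\alpha_j\A_{ij}\big(x_j(k)-x_i(k)\big),
\end{aligned}
\end{equation}
and all other states stay as they are. Put $\G=\mathrm{diag}(\alpha_1,\dots,\alpha_n)\otimes\I_d$. Then $\x(k+1)=W(k)\x(k)$, where the $W(k)$ are independent copies of a random matrix $W$ that equals $\I-\G\mathbf{L}_{ij}$ when $(i,j)$ is drawn. By \eqref{eq:L} and independence,
\begin{equation}\label{eq:mean}
\E[W]=\I-\G\LM,\qquad \E[\x(k)]=(\I-\G\LM)^k\x(0).
\end{equation}

\section{Matrix weighted gossip without a leader}\label{sec:main}
The two subsections are independent. The proof of the main theorem, in Section~\ref{sub:main}, uses only Section~\ref{sec:prel}.

\subsection{Convergence in expectation with individual step sizes}
\begin{theorem}[{\cite[Theorems~1 and~2]{LTN}}]\label{thm:mean}
Suppose that $\alpha_i\|\DM_i\|<1$ for every $i$. Then $\E[\x(k)]$ converges to a point of $\C$ for every $\x(0)$ if and only if $\nul(\LM)=\C$. In that case the limit is
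\begin{equation}\label{eq:wavg}
\mathbf{1}_n\otimes\frac{\sum_i\alpha_i^{-1}x_i(0)}{\sum_i\alpha_i^{-1}},
\end{equation}
which is the ordinary average when the step sizes are equal.
\end{theorem}

\begin{IEEEproof}
We use the standard symmetrization. The matrix $\G\LM$ is self-adjoint for the inner product $\langle\x,\vv\rangle=\x^\top\G^{-1}\vv$. For $\vv\ne0$,
\[
0\le\langle\vv,\G\LM\vv\rangle=\sum_{i<j}(v_i-v_j)^\top\M_{ij}(v_i-v_j)
\le2\sum_i v_i^\top\DM_i v_i<2\langle\vv,\vv\rangle,
\]
since $(u-w)^\top\M(u-w)\le2u^\top\M u+2w^\top\M w$ for $\M\succeq0$. Hence $\I-\G\LM$ has its eigenvalues in $(-1,1]$, and its powers tend to the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\nul(\LM)$. By \eqref{eq:mean}, the set of limits of $\E[\x(k)]$ is exactly $\nul(\LM)$, which proves the equivalence. The projection of $\x(0)$ onto $\C$ is found by minimizing $\sum_i\alpha_i^{-1}\|x_i(0)-c\|^2$ over $c\in\mathbb{R}^d$, and this gives \eqref{eq:wavg}.
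\end{IEEEproof}

\subsection{Average consensus and the $\epsilon$-consensus time}\label{sub:main}
Now let $\alpha_i=\alpha$ for all $i$. Then $W$ and $W^\top$ fix every vector of $\C$, so $W$ maps $\C^\perp$ into itself. Write
\[
\x^*=\mathbf{1}_n\otimes\frac1n\sum_i x_i(0),\qquad \y(k)=\x(k)-\x^*,\qquad Q=\E[W^\top W].
\]
Let $\lambda$ be the $(d+1)$th largest eigenvalue of $Q$, counted with multiplicity. This is the quantity called the second largest eigenvalue in \cite{LTN}.

\begin{define}[{\cite{Boyd,LTN}}]
For $0<\epsilon<1$, the $\epsilon$-consensus time is
\[
T(\epsilon)=\sup_{\x(0)\notin\C}\ \inf\big\{k\in\mathbb{Z}_{\ge0}:\ \mathrm{P}\big(\|\y(k)\|\ge\epsilon\|\y(0)\|\big)\le\epsilon\big\}.
\]
\end{define}

\begin{theorem}[{\cite[Theorem~3]{LTN}}]\label{thm:main}
Suppose that $\alpha\|\A_{ij}\|<1$ for all $i\ne j$. Then $\E[\x(k)]\to\x^*$ for every $\x(0)$ if and only if $\nul(\LM)=\C$. In that case $\lambda<1$,
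\begin{equation}\label{eq:ms}
\E\|\y(k)\|^2\le\lambda^k\|\y(0)\|^2\qquad(k\ge1),
\end{equation}
and
\[
T(\epsilon)\le\max\{1,\lceil K(\epsilon)\rceil\},\qquad K(\epsilon)=\frac{3\log\epsilon^{-1}}{\log\lambda^{-1}},
\]
where $K(\epsilon)=0$ if $\lambda=0$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} If $\x(0)\in\nul(\LM)$, then $\E[\x(k)]$ is constant by \eqref{eq:mean}. Convergence to $\x^*$ therefore forces $\x(0)=\x^*\in\C$.

\emph{Sufficiency.} Applied to a vector $\vv$, the update \eqref{eq:alg} keeps $v_i+v_j$ and multiplies $v_i-v_j$ by $\I_d-2\alpha\A_{ij}$. This matrix is symmetric with eigenvalues in $(-1,1]$, so it shortens every vector that it does not fix. Since $2\|v_i\|^2+2\|v_j\|^2=\|v_i+v_j\|^2+\|v_i-v_j\|^2$, every outcome satisfies
\begin{equation}\label{eq:key}
W\vv=\vv\quad\text{or}\quad\|W\vv\|<\|\vv\|.
\end{equation}

Thus the symmetric matrix $Q$ has its eigenvalues in $[0,1]$. It is the identity on the $d$-dimensional space $\C$, so $\lambda$ is its largest eigenvalue on $\C^\perp$. Let $\vv\in\C^\perp$ be a corresponding unit eigenvector. As $\nul(\LM)=\C$,
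\[
\E[W\vv]=\vv-\alpha\LM\vv\ne\vv.
\]
So $W\vv\ne\vv$ with positive probability, and \eqref{eq:key} gives $\lambda=\E\|W\vv\|^2<1$.

The error obeys $\y(k+1)=W(k)\y(k)$ and stays in $\C^\perp$. Because $W(k)$ is independent of $\y(k)$,
\[
\E\|\y(k+1)\|^2=\E[\y(k)^\top Q\,\y(k)]\le\lambda\,\E\|\y(k)\|^2,
\]
which proves \eqref{eq:ms}. Hence $\|\E[\y(k)]\|^2\le\E\|\y(k)\|^2\to0$. Finally, if $\y(0)\neq0$, Markov's inequality gives
\[
\mathrm{P}\big(\|\y(k)\|\ge\epsilon\|\y(0)\|\big)\le\epsilon^{-2}\lambda^k\le\epsilon
\]
for every integer $k\ge\max\{1,K(\epsilon)\}$.
\end{IEEEproof}

\begin{remark}
The statement in \cite{LTN} also assumes $\alpha\|\DM_i\|<1$. The proof above does not use this condition, which in fact holds automatically. Indeed, with $a=\max_{i\ne j}\|\A_{ij}\|$, we have $\|\DM_i\|\le\frac an\sum_{j}(\mathrm{P}_{ij}+\mathrm{P}_{ji})\le a$. The rounding of $K(\epsilon)$ is left implicit in \cite{LTN}. It is needed because time is discrete (Section~\ref{sub:ex1}).
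\end{remark}

\begin{remark}
For comparison, the stochastic gradient route \cite{RT,NSW} would use $\mathbf{L}_{ij}^2\preceq2a\mathbf{L}_{ij}$ to obtain $Q\preceq\I-2\alpha(1-\alpha a)\LM$, and then invoke the spectral gap of $\LM$. This yields an explicit estimate of $\lambda$, which our argument does not. Theorem~\ref{thm:main} requires only $\lambda<1$, and for that the dichotomy \eqref{eq:key} is enough.
\end{remark}

\begin{remark}
Symmetry and semi-definiteness of the weights were used only to obtain \eqref{eq:key}. For any real matrix $\A$,
\[
\|(\I_d-2\alpha\A)\delta\|^2=\|\delta\|^2-4\alpha\big(\delta^\top\A\delta-\alpha\|\A\delta\|^2\big).
\]
The same proof therefore gives the conclusions of Theorem~\ref{thm:main} for nonsymmetric weights, provided that $\delta^\top\A_{ij}\delta>\alpha\|\A_{ij}\delta\|^2$ whenever $\A_{ij}\delta\ne0$. This holds for small $\alpha$ if every nonzero weight has a positive definite symmetric part.
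\end{remark}

\section{Examples}\label{sec:ex}
Both examples have $n=2$ and $\mathrm{P}_{12}=\mathrm{P}_{21}=1$, and both satisfy $\nul(\LM)=\C$.

\subsection{The step-size bound and the rounding}\label{sub:ex1}
Take $d=1$ and $\A_{12}=\A_{21}=1$. Each update multiplies $x_1-x_2$ by $1-2\alpha$, so $\lambda=(1-2\alpha)^2$. At $\alpha=1$ the agents swap their values forever. The strict step-size inequality thus cannot be made non-strict. At $\alpha=0.49$ and $\epsilon=1/2$, we have $K(\epsilon)<0.27$ but $T(\epsilon)=1$.

\subsection{Singular weights}
Take $d=2$, $\A_{12}=\mathrm{diag}(1,0)$, $\A_{21}=\mathrm{diag}(0,1)$, and $\alpha=1/2$. Each update averages one coordinate, chosen by a fair coin. Neither update is a strict contraction on $\C^\perp$, but every nonzero vector there is moved with positive probability. Here $\lambda=1/2$, and \eqref{eq:ms} is an equality. If the agents initially differ in one coordinate only, the error is unchanged after $k$ steps with probability $2^{-k}$. Hence $T(\epsilon)\ge\log_2\epsilon^{-1}=K(\epsilon)/3$.

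\section{Conclusion}\label{sec:con}
For leaderless gossip with a common step size satisfying $\alpha\|\A_{ij}\|<1$, every update either fixes a vector or shortens it. The null-space condition on the expected Laplacian ensures that every nonzero disagreement is shortened with positive probability. These two facts give the mean-square rate, and with it average consensus in expectation and the bound on the $\epsilon$-consensus time.

\end{document}
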